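# A devil's staircase for the fraction of real roots of random polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the polynomials $\sum_{k=0}^n\xi_ke^{-\mu k^2/2}x^k$, which lie at the condensation transition found by Schehr and Majumdar. For Gaussian $\xi_k$, the limiting fraction $\Phi(\mu)$ of real roots passes smoothly from $0$ to $1$. We show that if the $\xi_k$ are i.i.d., centered and take finitely many nonzero values, then $\Phi$ is a devil's staircase. It is continuous and nondecreasing, and it is locally constant outside a Cantor set of Hausdorff dimension zero. We determine its local scaling at typical points of increase. For random signs, the heights of all the steps are dyadic rationals, and we find the singularity with which $\Phi$ reaches $1$. One step is computed exactly: $\sum_{k=0}^n\pm2^{-k^2}x^k$ has on average $(3n-1)/4$ real roots for every $n\ge3$.

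## 1. Introduction

For the classical families of random polynomials, the mean number $\langle N_n\rangle$ of real roots is universal to leading order. The Gaussian answer, such as Kac's $\frac2\pi\log n$ [1], remains valid for random signs [2] and for many other coefficient laws [3]. In the Kac and Weyl families only a vanishing fraction of the roots is real. At the other extreme, Littlewood and Offord [4] gave a polynomial with random signs and rapidly decreasing coefficients whose roots are all real.

Schehr and Majumdar [5] connected these two situations using Gaussian coefficients of variance $e^{-k^\alpha}$. Their order parameter $\Phi=\lim\langle N_n\rangle/n$ jumps from $0$ to $1$ at $\alpha=2$. To resolve the jump, they took variances $e^{-\mu k^2}$ and found a smooth crossover from $\Phi\sim\sqrt{2\mu}/\pi$ at small $\mu$ to $\Phi\to1$ at large $\mu$.

Their calculation is Gaussian, whereas the example that motivated it has random signs. We therefore ask what the crossover looks like when the coefficients are discrete.

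Throughout, $A\subset\mathbb R\setminus\{0\}$ is a finite set. The $\xi_k$ are i.i.d. with values in $A$, probabilities $p_a=\mathbb P(\xi_k=a)>0$, mean zero and variance one. *Random signs* means $A=\{-1,1\}$. We write $N_n(\mu)$ for the number of real roots, with multiplicity, of
$$P_n(x)=\sum_{k=0}^n\xi_k\,e^{-\mu k^2/2}x^k,\qquad\mu>0. \tag{1}$$

**Theorem 1.** *There is a continuous nondecreasing function $\Phi$ on $(0,\infty)$ such that, for each $\mu$, $N_n(\mu)/n\to\Phi(\mu)$ almost surely. Let $\Sigma\subset(0,\infty)$ be the support of the measure $d\Phi$.*

*(a) $\Phi(\mu)\sim\sqrt{2\mu}/\pi$ as $\mu\to0$, and $\Phi(\mu)=1$ for large $\mu$.*

*(b) $\Sigma\cup\{0\}$ is a Cantor set of Hausdorff dimension zero. For compact $J\subset(0,\infty)$ and $\delta<1/2$, the set $\Sigma\cap J$ can be covered by $\exp(C_J\sqrt{\log(1/\delta)})$ intervals of length $\delta$.*

*(c) If $\mu\notin\Sigma$, then $\langle N_n(\mu)\rangle=\Phi(\mu)n+O(1)$, and $\Phi(\mu)$ belongs to the ring $\mathbb Z[p_a:a\in A]$. For random signs it is a dyadic rational.*

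*(d) If $(\alpha_n-2)\log n\to\gamma\in\mathbb R$, the fraction of real roots of $\sum_{k=0}^n\xi_k\exp(-k^{\alpha_n}/2)x^k$ tends almost surely to $\Phi(e^\gamma)$.*

Thus the order parameter is locked on a plateau for Lebesgue-almost every $\mu$. By (d), the same staircase is the finite-size scaling function of the transition at $\alpha=2$.

The next result describes how $\Phi$ rises between the plateaus. Put
$$\ell(\mu,\delta)=\sqrt{\frac2\mu\log\frac1\delta},\qquad H=-\sum_{a\in A}p_a\log p_a .$$
We write $f\asymp g$ if $f/g$ stays between two positive constants.

**Theorem 2.** *For $d\Phi$-almost every $\mu$, as $\delta\to0$,*
$$\log\big[\Phi(\mu+\delta)-\Phi(\mu-\delta)\big]\sim-2H\,\ell(\mu,\delta).$$
*If the law is uniform on $A$, then moreover $\Phi(\mu+\delta)-\Phi(\mu-\delta)\asymp|A|^{-2\ell(\mu,\delta)}$, with constants depending on $\mu$.*

For random signs we can say more. Let $\theta(\mu)=\sum_{k\in\mathbb Z}e^{-\mu k^2/2}$, and let $\mu_c\approx1.57082$ be the solution of $\theta(\mu_c)=2$.

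**Theorem 3.** *For random signs the following hold.*

*(a) $\Phi(\mu)=1$ if and only if $\mu\ge\mu_c$, and $1-\Phi(\mu_c-\delta)\asymp4^{-\ell(\mu_c,\delta)}$ as $\delta\to0^+$.*

*(b) $\Phi=3/4$ on $[\log4,\,3/2]$, and $\langle N_n(\log4)\rangle=(3n-1)/4$ for all $n\ge3$.*

*(c) For all small $\mu$, $\operatorname{dist}(\mu,\Sigma)\le\exp\big(-(\log2)^2/(2\mu)\big)$.*

Part (c) shows that the steps become exponentially narrow as the universal Gaussian behavior sets in.

The closest earlier results concern polynomials dominated by individual terms. The number $e^{\mu_c}\approx4.81$ is known: it is the sharp constant in a deterministic criterion for real-rootedness under every choice of signs [6] (see also [7]). The new content of Theorem 3(a) is the behavior below this threshold. Michelen and O'Rourke [8] used dominant terms to construct polynomials with $n^{\beta+o(1)}$ real roots, $0<\beta<1$, for general coefficient laws. Söze [9] bounded the number of real roots in terms of the Newton polygon, up to logarithmic factors.

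These results do not determine $\Phi$ when neighboring terms compete, and to our knowledge the staircase has not been noticed before. The familiar fractals associated with random signs [10] concern the locations of roots, rather than their limiting number.

Section 2 sets up a stationary model for (1). Sections 3 and 4 treat the plateaus and the points of increase, Section 5 the extreme values of $\mu$, and Section 6 random signs. Section 7 gives an informal explanation, and Section 8 concludes. The Appendix passes from the stationary model back to polynomials.

## 2. General framework

Extend $(\xi_k)$ to an i.i.d. sequence in the compact space $\Omega=A^{\mathbb Z}$, with shift $(S\xi)_k=\xi_{k+1}$. The *cylinder* $[\xi]_K$ is the set of sequences agreeing with $\xi$ for $|k|\le K$. The letters $c,C$ denote positive constants that may change from line to line.

Writing $x=\sigma e^t$ with $\sigma=\pm1$ leads to the two-sided series
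$$F^\sigma_\xi(\mu,t)=\sum_{k\in\mathbb Z}\sigma^k\xi_k\,e^{-\mu k^2/2+kt}.$$
It is holomorphic for $\operatorname{Re}\mu>0$, $t\in\mathbb C$. As a nonzero Laurent series in $e^t$, it never vanishes identically in $t$. We omit indices when possible, and primes on $F$ denote $t$-derivatives. Direct calculation gives
$$\partial_\mu F=-\tfrac12F'', \tag{2}$$
$$F^\sigma_\xi(\mu,t+j\mu)=\sigma^je^{\mu j^2/2+jt}F^\sigma_{S^j\xi}(\mu,t). \tag{3}$$
Also, uniformly on compact sets of $(\mu,t)$,
$$|F_\xi-F_\eta|\le Ce^{-cK^2}\qquad\text{if }\eta\in[\xi]_K. \tag{4}$$

As in [5], we use the variable $Y=t/\mu$. By (3), the mean counting measure of the real zeros is $1$-periodic in $Y$. We define
$$\Phi(\mu)=\langle g_\mu\rangle,\qquad g_\mu(\xi)=\sum_{\sigma=\pm1}\#\{Y\in[y,y+1):F^\sigma_\xi(\mu,\mu Y)=0\}, \tag{5}$$
counting multiplicities. The mean does not depend on $y$. The Appendix shows that it is the limit of $N_n/n$.

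**Collisions.** A *collision* of $\xi$ is a triple $(\sigma,\mu,t)$, with $\mu>0$ and $t$ real, at which $F^\sigma_\xi=(F^\sigma_\xi)'=0$. The following description goes back to Sturm [11].

**Lemma 1.** *Suppose $F(\mu_0,\cdot)$ has a real zero $t_0$ of order $m\ge1$. For real $\mu\ne\mu_0$ close to $\mu_0$, the $m$ zeros near $t_0$ are simple. All of them are real if $\mu>\mu_0$, and exactly $m\bmod2$ of them are real if $\mu<\mu_0$.*

*Proof.* By (2), $\partial_\mu^a\partial_t^bF=(-\frac12)^a\partial_t^{2a+b}F$. Taylor's formula shows that, as $h\to0$, the function $h^{-m}F(\mu_0\pm h^2,t_0+hz)$ converges locally uniformly to a nonzero multiple of
$$\sum_{0\le a\le m/2}\frac{m!\,(\mp1/2)^a}{a!\,(m-2a)!}\,z^{m-2a}.$$
For the upper sign this is the Hermite polynomial $He_m(z)$, whose zeros are real and simple. For the lower sign it is $i^{-m}He_m(iz)$. Hurwitz's theorem and symmetry under conjugation give the claim. ∎

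**Thin sets.** Call a bounded set *thin* if, for some $C$ and every $\delta<1/2$, it can be covered by $\exp(C\sqrt{\log(1/\delta)})$ discs of diameter $\delta$. Finite unions of thin sets are thin, and thin sets have Hausdorff dimension zero.

**Lemma 2.** *Let $\mathcal C\subset\Omega$ be compact. Let $h_\xi$, $\xi\in\mathcal C$, be holomorphic functions on an open disc $U$, none identically zero. Suppose that $\sup_U|h_\xi-h_\eta|\le Ce^{-cK^2}$ whenever $\eta\in[\xi]_K$. Then, in any compact $L\subset U$, the number of zeros of $h_\xi$ is bounded uniformly in $\xi$, and the union of all the zero sets is thin.*

*Proof.* Fix $(\xi^0,z_0)\in\mathcal C\times L$. Choose a closed disc $D\subset U$, with center $z_0$ and radius $r$, such that $|h_{\xi^0}|\ge2b>0$ on $\partial D$. For $\xi$ in a neighborhood $\mathcal C'$ of $\xi^0$ we have $|h_\xi-h_{\xi^0}|<b$.

By Rouché's theorem, these $h_\xi$ all have the same number $d$ of zeros $z_i(\xi)$ in $D$. The minimum principle, applied to $h_\xi(z)/\prod_i(z-z_i(\xi))$, gives
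$$|h_\xi(z)|\ge b(2r)^{-d}\prod_{i=1}^d|z-z_i(\xi)|,\qquad z\in D .$$
If $d\ge1$ and $\eta\in\mathcal C'\cap[\xi]_K$, each zero of $h_\eta$ in $D$ is therefore within $Ce^{-cK^2/d}$ of some $z_i(\xi)$.

Choose one representative $\xi\in\mathcal C'$ for each block $(\xi_k)_{|k|\le K}$ that occurs. All zeros in $D$ are then covered by $d|A|^{2K+1}$ discs of radius $Ce^{-cK^2/d}$, so they form a thin set. Finitely many products $\mathcal C'\times D$ cover $\mathcal C\times L$. ∎

**Walls.** Fix $\mu_0$ and apply Lemma 2 to the functions $Y\mapsto F^\sigma_\xi(\mu_0,\mu_0Y)$. The possible positions of zeros in $[0,1]$ form a thin set. Hence there is a real $y$ with
$$F^\sigma_\xi(\mu_0,\mu_0y)\ne0\qquad\text{for all }\xi\text{ and }\sigma.$$
We call such a $y$ a *wall*. By (3), $y+1$ is also a wall. By compactness, both remain walls for $\mu$ in an interval around $\mu_0$. From now on we take $y$ in (5) to be a wall.

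On this interval no zero crosses the ends of $[y,y+1]$. Lemma 1 then shows that, for every $\xi$, the function $\mu\mapsto g_\mu(\xi)$ is a nondecreasing, right-continuous step function. Its jumps come from the collisions with $y<Y<y+1$, and a collision of order $m$ contributes $2\lfloor m/2\rfloor$. In particular, $\Phi$ is nondecreasing.

We now define
$$\Sigma=\{\mu>0:\text{ some }\xi\in\Omega\text{ has a collision at }\mu\}.$$
By (3) one may require $0\le t\le\mu$, so $\Sigma$ is closed in $(0,\infty)$. The next section identifies it with the support of $d\Phi$.

## 3. The case $\mu\notin\Sigma$

Near such a $\mu$ none of the functions $g_\mu(\xi)$ jumps, so $\Phi$ is constant.

Moreover, all real zeros are simple and avoid the walls. By Hurwitz's theorem, $\xi\mapsto g_\mu(\xi)$ is locally constant on $\Omega$. By compactness it depends only on a finite block $(\xi_k)_{|k|\le K}$. Hence
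$$\Phi(\mu)=\sum_{a_{-K},\dots,a_K\in A}g_\mu(a_{-K},\dots,a_K)\prod_{|k|\le K}p_{a_k}\ \in\ \mathbb Z[p_a:a\in A]. \tag{6}$$
This mechanism is analogous to gap labelling for the integrated density of states [12]. The essential point here is that it applies to almost every $\mu$.

**Proposition 1.** *For compact $J\subset(0,\infty)$, the set $\Sigma\cap J$ is thin. Moreover, $\Sigma$ is the support of $d\Phi$.*

*Proof.* Let $\xi^0$ have a collision of order $m$ at $(\sigma,\mu_0,t_0)$. Choose a disc $D$ around $t_0$, a complex disc $U$ around $\mu_0$, and a cylinder $\mathcal C\ni\xi^0$. Take them so small that $|F^\sigma_\xi(\mu,t)|$ is bounded below on $\mathcal C\times U\times\partial D$, with exactly $m$ zeros $t_1,\dots,t_m$ in $D$.

The power sums
$$\sum_{j=1}^mt_j^r=\frac1{2\pi i}\oint_{\partial D}t^r\,\frac{F'}{F}\,dt$$
are bounded and holomorphic in $\mu$, and they satisfy an estimate of the form (4). The same is true of the discriminant $h_\xi(\mu)=\prod_{i<j}(t_i-t_j)^2$, which is a polynomial in them.

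By Lemma 1, $h_{\xi^0}$ is nonzero at some point of $U$. After shrinking $\mathcal C$, every $h_\xi$ is nonzero there. Lemma 2 now shows that the collisions near $(\xi^0,\mu_0,t_0)$ occur at a thin set of values of $\mu$. The set of all $(\xi,\sigma,\mu,t)$ forming a collision with $\mu\in J$ and $0\le t\le\mu$ is compact. Thus $\Sigma\cap J$ is thin.

Next let $\mu_0\in\Sigma$, and choose $\mu_1<\mu_0<\mu_2$ outside $\Sigma$ and arbitrarily close to $\mu_0$. With a common wall, $g_{\mu_2}-g_{\mu_1}$ is nonnegative and locally constant on $\Omega$. It is positive at a suitable shift of a sequence having a collision at $\mu_0$. Every cylinder has positive probability, so $\Phi(\mu_2)>\Phi(\mu_1)$. ∎

## 4. The case $\mu\in\Sigma$

We now follow a collision as the coefficients vary. Embed $\Omega$ in the Banach space of real sequences with norm $\|u\|=\sup_k2^{-|k|}|u_k|$. This norm induces the product topology on $\Omega$. The series $F_u(\mu,t)$ is linear in $u$ and smooth in $(u,\mu,t)$.

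Suppose $F_{\xi^0}$ has a real zero of order exactly two at $(\mu_0,t_0)$. By (2), the Jacobian of $(F,F')$ with respect to $(\mu,t)$ equals $-(F'')^2/2\ne0$ there. The implicit function theorem gives an open ball $B\ni\xi^0$, a neighborhood $\mathcal U$ of $(\mu_0,t_0)$, and smooth functions $M,T$ on $B$ such that $(M(u),T(u))$ is the only solution of $F_u=F_u'=0$ in $\mathcal U$. We call this a *chart*.

We take charts small enough that, at the collision, $M$ and $|F''|$ lie between positive constants while $T$ and $F'''$ are bounded. Put $e_k=\sigma^ke^{-Mk^2/2+kT}$ and $\partial_k=\partial/\partial u_k$. Differentiating $F=F'=0$ gives
$$dM(u)[v]=\frac2{F''}\sum_kv_ke_k,\qquad \partial_kT=\frac{e_k}{F''}\Big(\frac{F'''}{F''}-k\Big). \tag{7}$$

**Lemma 3.** *(a) Almost surely, all collisions, at all $\mu>0$, have order exactly two.*

*(b) For fixed $\mu_*>0$, there is almost surely no collision with $\mu=\mu_*$.*

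*(c) For fixed $y_*\in\mathbb R$, there is almost surely no collision with $Y=y_*$.*

A statement analogous to (b), for power series with i.i.d. coefficients, appears in [13].

*Proof.* Let $R$ be smooth on a ball $B$, and suppose that for all large $k$ the derivative $\partial_kR$ does not vanish on $B$. We claim that $E=\{\xi\in\Omega\cap B:R(\xi)=0\}$ is a null set.

Since $B$ is convex, no two points of $E$ differ in the $k$-th coordinate alone. Let $\xi^{(k)}$ be $\xi$ with that coordinate independently resampled. Then
$$\mathbb P(\xi\in E,\ \xi^{(k)}\notin E)\ge(1-\max_ap_a)\,\mathbb P(E).$$
The left side tends to zero as $k\to\infty$, because $E$ can be approximated in measure by events depending on finitely many coordinates. This proves the claim.

For (a), consider a zero of order exactly $m\ge3$. The function $\partial_t^{m-2}F$ also solves (2) and has a double zero there, so it has a chart $(M,T)$. Set
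$$R(u)=\partial_t^{m-3}F_u(M(u),T(u)).$$
The $t$- and $\mu$-derivatives of $\partial_t^{m-3}F_u$ are $\partial_t^{m-2}F_u$ and $-\frac12\partial_t^{m-1}F_u$. Both vanish at $(M(u),T(u))$. Hence $\partial_kR=k^{m-3}e_k\ne0$ for $k\ge1$.

Any $\xi\in B$ with a zero of order $m$ in $\mathcal U$ satisfies $R(\xi)=0$. By separability, countably many products $B\times\mathcal U$ cover all triples $(\xi,\mu,t)$ with a zero of order $m$. This proves (a).

For (b) and (c), cover the double zeros by countably many charts and take $R=M-\mu_*$ or $R=T-y_*M$. In both cases the claim applies by (7). ∎

Write $\nu=d\Phi$. Lemma 3(a) and the description of the jumps in Section 2 give, for any interval $I$,
$$\nu(I)=2\,\big\langle\#\{\text{collisions with }\mu\in I,\ y\le Y<y+1\}\big\rangle. \tag{8}$$
By stationarity, any real $y$ may be used here. By Lemma 3(b), $\nu$ has no atoms. Thus $\Phi$ is continuous, and $\Sigma$ has no isolated points.

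To prove Theorem 2, we measure the effect of a distant coefficient on $M$.

**Lemma 4.** *Consider a chart at $(\xi^0,\mu_0,t_0)$ with $0\le t_0<\mu_0$. There are a cylinder $\mathcal C\ni\xi^0$ and a constant $C$ such that, for distinct $\xi,\eta\in\mathcal C$ and $K=\min\{|k|:\xi_k\ne\eta_k\}$,*
$$|M(\eta)-M(\xi)|\le e^{-M(\xi)K^2/2+CK}. \tag{9}$$
*If $t_0/\mu_0\notin\{0,\frac12\}$, they can be chosen so that also*
$$|M(\eta)-M(\xi)|\ge e^{-M(\xi)K^2/2-CK}. \tag{10}$$

*Proof.* Take $\mathcal C=[\xi^0]_{K_0}\subset B$ with $K_0$ large, so that $K>K_0$. Along the segment $u_s=\xi+s(\eta-\xi)$, $0\le s\le1$, equation (7) reads
$$\frac d{ds}M(u_s)=\frac2{F''}\sum_{|k|\ge K}(\eta_k-\xi_k)e_k. \tag{11}$$
This is $O(e^{-cK^2})$, so $K^2|M(u_s)-M(\xi)|$ is bounded. Substituting this back into (11) gives (9).

For (10), shrink the chart so that $Y=T/M$ stays in a compact subinterval of $(0,\frac12)$ or of $(\frac12,1)$. Order the integers by increasing $|k-Y|$. This order is the same throughout the chart, and successive distances differ by at least some $\kappa>0$.

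Let $k_*$ be the first index in this order at which $\xi$ and $\eta$ differ. Then $K\le|k_*|\le K+1$. Since $|e_k|=e^{MY^2/2}e^{-M(k-Y)^2/2}$, the $i$-th index after $k_*$ satisfies
$$|e_k/e_{k_*}|\le e^{-M\kappa i(K-1)}.$$
As $A$ is finite, for large $K_0$ the term $k_*$ in (11) is at least twice the sum of the absolute values of the others. Its sign does not depend on $s$, and neither does that of $F''$. Integration gives (10). ∎

*Proof of Theorem 2.* By Lemma 3, only double zeros with $Y\in(0,1)\setminus\{\frac12\}$ contribute to (8) with $y=0$. Cover them by countably many charts $\mathcal C_i\times\mathcal U_i$ which stay in this range of $Y$ and satisfy (9) and (10). Define
$$\nu_i(I)=\mathbb P\big(\xi\in\mathcal C_i,\ M_i(\xi)\in I\big).$$
Then $2\nu_i\le\nu\le2\sum_i\nu_i$.

Take $\xi\in\mathcal C_i$, and put $\mu=M_i(\xi)$, $I_\delta=[\mu-\delta,\mu+\delta]$ and $\ell=\ell(\mu,\delta)$. Since $\delta=e^{-\mu\ell^2/2}$, Lemma 4 gives, for small $\delta$,
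$$[\xi]_{\lceil\ell+C\rceil}\subset\{\eta\in\mathcal C_i:M_i(\eta)\in I_\delta\}\subset[\xi]_{\lfloor\ell-C\rfloor}.$$
Consequently
$$\nu_i(I_\delta)\asymp\prod_{|k|\le\ell}p_{\xi_k}.$$
By the law of large numbers, the logarithm of this product is almost surely $-(2H+o(1))\ell$. For a uniform law the product is $\asymp|A|^{-2\ell}$. Both assertions therefore hold for $\nu_i$, at $\nu_i$-almost every point.

Finally, let $f_i=d\nu_i/d\nu$. By the differentiation theorem for Radon measures, $\nu_i(I_\delta)/\nu(I_\delta)\to f_i(\mu)$ for $\nu$-almost every $\mu$. The assertions thus pass to $\nu$ almost everywhere on $\{f_i>0\}$. These sets cover $\nu$-almost every point, because $\sum_if_i\ge\frac12$. ∎

## 5. The cases of large and small $\mu$

**Large $\mu$.** We use the sign argument of [4, 5]. For $0\le j\le n$, the $j$-th term of $P_n(\pm e^{j\mu})$ strictly dominates the sum of the others provided that
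$$(\theta(\mu)-1)\max_{a\in A}|a|\le\min_{a\in A}|a|. \tag{12}$$
Then $P_n(x)P_n(-x)$ has sign $(-1)^j$ at $x=e^{j\mu}$. There is a real root with modulus between each two consecutive such points, so $N_n=n$. By the Appendix, $\Phi(\mu)=1$ whenever (12) holds.

**Small $\mu$.** We use convergence of random analytic functions, as in [14], and a lacunary anticoncentration argument, as in [15]. For $\mu\le1$ and either $\sigma$, set
$$Z_\mu(z)=(\mu/\pi)^{1/4}e^{-z^2/2}F^\sigma_\xi(\mu,\sqrt\mu\,z)=(\mu/\pi)^{1/4}\sum_k\sigma^k\xi_ke^{-(k\sqrt\mu-z)^2/2}.$$
The second moments are bounded on compact subsets of $\mathbb C$, uniformly in $\mu$. By subharmonicity, so is $\langle\max_{|z|\le r}|Z_\mu|^2\rangle$ for each $r$. The family is therefore tight in the space of entire functions.

Lindeberg's theorem and a Riemann sum identify the limit as $\mu\to0$. On the real line it is the centered Gaussian process with covariance $e^{-(z-w)^2/4}$. Almost surely its real zeros are simple and avoid $0$ and $1$. By the Kac–Rice formula their mean density is $1/(\pi\sqrt2)$.

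Let $X_\mu$ count the zeros of $Z_\mu$ in $[0,\sqrt\mu\lfloor\mu^{-1/2}\rfloor)$. By Hurwitz's theorem, $X_\mu$ converges in law to the number of Gaussian zeros in $[0,1]$. To obtain convergence of the means, we use Jensen's inequality
$$X_\mu\log2\le\log\max_{|z|\le2}|Z_\mu(z)|-\log|Z_\mu(0)|.$$
Uniform integrability will follow from the bound, uniform in $\mu\le1$,
$$\mathbb P(|Z_\mu(0)|\le e^{-s})\le Ce^{-c\sqrt s},\qquad s\ge0. \tag{13}$$

For $s\le\log(\pi/\mu)$, the Berry–Esseen theorem bounds this probability by $C(e^{-s}+\mu^{1/4})\le Ce^{-s/4}$.

For larger $s$, let $d=\lceil L/\sqrt\mu\rceil$ and condition on all coefficients except $\xi_d,\xi_{2d},\dots,\xi_{Kd}$. Their weights in $F(\mu,0)$ have absolute values $v_j=e^{-\mu d^2j^2/2}$, with
$$v_{j+1}/v_j\le e^{-L^2},\qquad v_K\ge e^{-(L+1)^2K^2/2}.$$
Fix $L$ large in terms of $A$. Different choices of these $K$ coefficients then give values of $F(\mu,0)$ at least $cv_K$ apart. Thus
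$$\mathbb P\big(|F(\mu,0)|<cv_K/2\big)\le(\max_ap_a)^K.$$
In this range of $s$, the event in (13) implies $|F(\mu,0)|\le e^{-3s/4}$. Taking $K$ to be a small multiple of $\sqrt s$ proves (13).

The interval defining $X_\mu$ consists of $\lfloor\mu^{-1/2}\rfloor$ periods in $Y$. Summing over $\sigma$ gives $\lfloor\mu^{-1/2}\rfloor\,\Phi(\mu)\to\sqrt2/\pi$, which is Theorem 1(a).

It follows that $\Sigma$ is bounded and accumulates at $0$. By Sections 3 and 4, $\Sigma\cup\{0\}$ is compact, has no isolated points and has dimension zero. Together with the Appendix, this completes the proof of Theorem 1.

## 6. The special case of random signs

**The last step: proof of Theorem 3(a).** By (12), $\Phi=1$ on $[\mu_c,\infty)$. Put $\mu=\mu_c-\delta$ and $\ell=\ell(\mu_c,\delta)$.

For the lower bound on $1-\Phi$, let $\xi^*_0=-1$ and $\xi^*_k=1$ for $k\ne0$. At $(\mu_c,0)$ we have
$$F^+_{\xi^*}=\theta(\mu_c)-2=0,\qquad F'=0,\qquad F''>0.$$
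By (9), every $\eta\in[\xi^*]_K$, with $K=\lceil\ell+C\rceil$, has a collision with $|Y|<\frac12$ at a parameter within $\delta$ of $\mu_c$. By (8),
$$1-\Phi(\mu)=\nu([\mu_c-\delta,\mu_c+\delta])\ge2\cdot2^{-2K-1}\ge c\,4^{-\ell}.$$

For the upper bound, take $K=\lfloor\ell\rfloor-1$. If $\sigma^k\xi_0\xi_k=1$ for some $0<|k|\le K$, then
$$\xi_0F^\sigma_\xi(\mu,0)\ge2-\theta(\mu)+2e^{-\mu K^2/2}>0$$
for small $\delta$. Indeed, $\theta(\mu)-2=O(\delta)$, while $e^{-\mu K^2/2}/\delta\to\infty$.

Thus $F^+F^->0$ at $t=0$, except with probability at most $2\cdot4^{-K}$. By (3), $F^+F^-<0$ at $t=\mu$, with the same bound on the exceptional probability. When both hold there is a zero in between. Hence $1-\Phi(\mu)\le4\cdot4^{-K}\le C4^{-\ell}$. ∎

**An explicit plateau: proof of Theorem 3(b).** Put $q=e^{-\mu/2}$, so that $0.47\le q\le\frac12$, and let $n\ge3$. The variables $s_j=\xi_{j-1}\xi_{j+1}$, $1\le j\le n-1$, are independent random signs. Set $s_0=s_n=0$.

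Call $j$ *isolated* if $s_j=1$ and $s_{j-1},s_{j+1}\ne1$. Let $I_n$ be the number of isolated indices. We have
$$P_n(q^{-2j}z)=\xi_jq^{-j^2}z^jf_j(z),\qquad f_j(z)=\sum_{k=-j}^{n-j}\xi_j\xi_{j+k}q^{k^2}z^k.$$
For $1\le j\le n-1$, the coefficient of $z^{\pm2}$ in $f_j$ is $q^4s_{j\pm1}$. There are three cases.

*(i) $s_j\ne1$.* On $|z|=1$, the terms $k=\pm1$ have total real part zero if $s_j=-1$. If $j\in\{0,n\}$, only one of them is present. Hence
$$\operatorname{Re}f_j\ge1-q-2\sum_{k\ge2}q^{k^2}>0.$$
In particular $f_j(\pm1)>0$. By the argument principle, $P_n$ has exactly $j$ roots in $|x|<q^{-2j}$ and none on the boundary.

*(ii) $s_j=1$ and $j$ is not isolated.* If $s_{j+1}=1$, take $\rho=4/3$. Otherwise $s_{j-1}=1$, and we take $\rho=3/4$. The terms with $|k|\ge3$ contribute less than $0.006$ in absolute value, so
$$f_j(\pm\rho)\ge1-\tfrac{25}{12}q+\tfrac{175}{144}q^4-0.006\ge\tfrac{79}{2304}-0.006>0.$$

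*(iii) $j$ is isolated.* Applying (i) to $j\pm1$ shows that $f_j$ has exactly two zeros in $q^2<|z|<q^{-2}$. Suppose first that $2\le j\le n-2$, so that $s_{j\pm1}=-1$. Let $z$ be real with $\rho=|z|\in[q^2,q^{-2}]$.

Since $\sum_{k\ge3}q^{k(k-2)}<0.13$, the terms with $k\ge2$ sum to a number between $-1.13q^4\rho^2$ and $-0.87q^4\rho^2$. The same holds for $k\le-2$, with $\rho^{-2}$ in place of $\rho^2$. The terms $k=\pm1$ sum to $\pm q(\rho+\rho^{-1})$. According to this sign, either
$$f_j(z)\ge1+(q-1.13q^2)(\rho+\rho^{-1})>0$$
or
$$f_j(z)\le1-2q-1.74q^4<0.$$
Both zeros are therefore nonreal.

If $j\in\{1,n-1\}$, exactly one of the groups $k\ge2$ and $k\le-2$ is absent. The first bound still holds, and the second becomes $f_j(z)<1-2q$. The conclusion is unchanged when $q=\frac12$.

We can now count. By (i) and (ii), each non-isolated $j$ has a point $x_j\in q^{-2j}[\frac34,\frac43]$ at which $P_n(x)P_n(-x)$ has sign $(-1)^j$. These points increase with $j$. There are $n-2I_n$ pairs $(j,j+1)$ with neither index isolated, and each supplies a real root. The annuli in (iii) correspond to disjoint annuli in $x$. Therefore
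$$n-2I_n\le N_n\le n-2I_n+4,$$
with $N_n=n-2I_n$ when $q=\frac12$. Finally, $\langle I_n\rangle=(n-3)/8+2\cdot\frac14=(n+1)/8$, which gives both assertions. ∎

**Narrow steps: proof of Theorem 3(c).** If $\xi_{-k}=\xi_k$, then $F^+_\xi(\lambda,t)$ is even in $t$. Every zero $\lambda>0$ of $f(\lambda)=F^+_\xi(\lambda,0)$ therefore belongs to $\Sigma$. We construct such a sequence with a zero close to $\mu$.

Write $f(\mu)=\sum_{k\ge0}\xi_kw_k$, where $w_0=1$ and $w_k=2e^{-\mu k^2/2}$ for $k\ge1$. Let $b_k$ denote the partial sums. Put $k_2=\lceil L/\sqrt\mu\rceil$, with $L\ge1$ to be fixed.

Take $\xi_k=1$ for $0\le k\le k_1$ and $\xi_k=-1$ for $k_1<k\le k_2$, choosing $k_1$ so that $|b_{k_2}|\le4$. For $k>k_2$, choose $\xi_k$ so that $|b_k|=\big||b_{k-1}|-w_k\big|$.

Since $\sum_{k_2<k\le2k_2}w_k\to\infty$ as $\mu\to0$, some $k\in(k_2,2k_2]$ has $|b_k|\le w_k$. This inequality persists as long as $w_{k-1}\le2w_k$, and hence up to $k_3=\lfloor(\log2)/\mu\rfloor$. Thus
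$$|f(\mu)|\le\sum_{k\ge k_3}w_k\le Ce^{-(\log2)^2/(2\mu)}. \tag{14}$$

On the other hand,
$$2f'(\mu)+k_1^2f(\mu)=\sum_{k\ge0}\xi_k(k_1^2-k^2)w_k\ge\sum_{k\le k_2}|k_1^2-k^2|w_k-\sum_{k>k_2}k^2w_k.$$
The terms $k\le\mu^{-1/2}$ of the first sum on the right contribute at least $c\mu^{-3/2}$, with $c$ independent of $k_1$ and $L$. Fix $L$ so large that the second sum is at most half of this.

Then $f'(\mu)\ge c\mu^{-3/2}$ for small $\mu$. Since $|f''|\le C\mu^{-5/2}$ on $[\mu/2,2\mu]$, a bound of the same form holds for $|\lambda-\mu|\le c\mu$. By (14), $f$ has a zero within $C\mu^{3/2}e^{-(\log2)^2/(2\mu)}$ of $\mu$. ∎

## 7. A qualitative argument for the staircase

The following picture is not needed for the proofs. By (2), increasing $\mu$ runs a backward heat flow, as in the work of de Bruijn and Newman [16]. Conjugate pairs of roots land on the real axis and stay there, and $d\Phi$ is the distribution of their landing times.

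A coefficient at distance $K$ from the dominant terms changes a landing time by roughly $e^{-\mu K^2/2}$. To know that time within $\delta$, one needs only about $2\ell(\mu,\delta)$ coefficients. With Gaussian coefficients, even one of these can move the landing time through an interval. With a finite alphabet there are only about $|A|^{2\ell}$ possibilities, far fewer than $1/\delta$.

Most intervals of $\mu$ therefore contain no landing time for any choice of coefficients. These intervals are the plateaus. Between them, a typical block of coefficients produces a rise comparable to its probability $e^{-2H\ell}$.

## 8. Conclusion

For centered coefficients with finitely many nonzero values, condensation at $\alpha=2$ proceeds through infinitely many plateaus. Their heights are constrained by the probabilities $p_a$, and the growth between them is governed by the entropy. The Gaussian law $\sqrt{2\mu}/\pi$ is recovered as $\mu\to0$, although $\Phi'=0$ almost everywhere.

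For random signs, two questions remain open. We do not know which dyadic rationals occur as plateau heights. We also do not know the true size of the widest plateaus near a small $\mu$, for which Theorem 3(c) gives only an upper bound.

## Appendix. From the two-sided series to polynomials

**Proposition 2.** *Let $Q_n(x)=\sum_{k=0}^n\xi_ke^{-V_n(k)}x^k$ with $V_n$ real, and put*
$$\mu_{n,j}=V_n(j+1)-2V_n(j)+V_n(j-1),\qquad1\le j\le n-1.$$
*Suppose that these numbers lie in a fixed compact subset of $(0,\infty)$ for large $n$, and that $n^{-1}\sum_j|\mu_{n,j}-\mu|\to0$. Then the fraction of real roots of $Q_n$ tends almost surely to the number $\Phi(\mu)$ defined in (5).*

*For the polynomials (1) with $\mu\notin\Sigma$ one has, uniformly in $\xi$,*
$$N_n(\mu)=\sum_{j=0}^{n-1}g_\mu(S^j\xi)+O(1). \tag{15}$$

*Proof.* For $1\le j\le n-1$, define
$$r_j=\tfrac12\big(V_n(j+1)-V_n(j-1)\big),\qquad W_j(k)=V_n(j+k)-V_n(j)-kr_j.$$
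Then $W_j(0)=0$ and $W_j(\pm1)=\mu_{n,j}/2$, and the second differences of $W_j$ are the $\mu_{n,j+k}$. Hence $ck^2\le W_j(k)\le Ck^2$. Also $r_{j+1}-r_j=(\mu_{n,j}+\mu_{n,j+1})/2$.

Up to a nonvanishing factor, $Q_n(\sigma e^{r_j+t})$ equals
$$G^\sigma_{n,j}(t)=\sum_{k=-j}^{n-j}\sigma^k\xi_{j+k}e^{-W_j(k)+kt}.$$
These functions form a normal family. No limit is identically zero, since the mean of $G^\sigma_{n,j}$ over $[0,2\pi i]$ is $\xi_j\in A$. Their numbers of zeros in any fixed compact set are therefore uniformly bounded.

Fix a wall $y$ at $\mu$. For $1\le j\le n-2$, let $m_j$ count the real roots of $Q_n$ with
$$r_j+\mu y\le\log|x|<r_{j+1}+\mu y.$$
The $m_j$ are uniformly bounded. Only $O(1)$ roots lie below these ranges, because the polynomials $\sum_{k\ge-1}\xi_{1+k}e^{-W_1(k)}z^{k+1}$ are locally uniformly bounded and stay away from zero at $z=0$. The same argument in $1/z$ applies above these ranges. Thus $Q_n$ has $\sum_jm_j+O(1)$ real roots.

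By Lemma 3(b), for any $\varepsilon>0$ there is a compact set $E\subset\Omega$, with $\mathbb P(E)\ge1-\varepsilon$, whose elements have no collision at $\mu$. We claim that, for some $K$, the equality $m_j=g_\mu(S^j\xi)$ holds whenever
$$S^j\xi\in E,\qquad K\le j\le n-K,\qquad |\mu_{n,i}-\mu|\le1/K\ \text{ for }|i-j|<K. \tag{16}$$

Otherwise, take counterexamples with $K\to\infty$ and $S^j\xi\to\eta\in E$. By dominated convergence, $G^\sigma_{n,j}\to F^\sigma_\eta(\mu,\cdot)$ locally uniformly. Also $r_{j+1}-r_j\to\mu$. The real zeros of the limit are simple and avoid the walls. By Hurwitz's theorem, both $m_j$ and $g_\mu(S^j\xi)$ eventually equal $g_\mu(\eta)$, a contradiction.

The last two conditions in (16) fail for $o(n)$ indices. By the ergodic theorem, almost surely the first fails for at most $(\varepsilon+o(1))n$ indices, and $n^{-1}\sum_{j<n}g_\mu(S^j\xi)\to\Phi(\mu)$. Since $m_j$ and $g_\mu$ are bounded, letting $\varepsilon\to0$ proves the first assertion.

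If $\mu\notin\Sigma$ and $V_n(k)=\mu k^2/2$, we may take $E=\Omega$. Then (16) fails for only $O(1)$ indices, which gives (15). ∎

The choice $V_n(k)=\mu k^2/2$ gives the convergence in Theorem 1. Taking expectations in (15) and using (6) gives part (c).

For part (d), take $V_n(k)=k^{\alpha_n}/2$. Then $\mu_{n,1}\to1$, and for $j\ge2$,
$$\mu_{n,j}=\tfrac12\alpha_n(\alpha_n-1)s^{\alpha_n-2}\qquad\text{for some }s\in(j-1,j+1).$$
For large $n$ these numbers lie between positive constants. They tend to $e^\gamma$ uniformly for $\varepsilon n\le j<n$, for every $\varepsilon>0$. Proposition 2 therefore applies with $\mu=e^\gamma$.
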